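# Structured Carleman Control of Nonlinear Systems at High Truncation Order: Convergence and Generic Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the structured Carleman controller of Kar, Bai and Chakrabortty has a limit as its truncation order grows. We treat analytic input-affine plants with a positive definite quadratic cost and a diagonal input weight. Policy evaluation is exact, the gain is masked at every step, and learning starts from a stabilizing solution of the first-order design. The answer is governed by a reset system, in which the linearized closed loop is interrupted at arbitrary times and the states hidden from one agent are set to zero. If this system is exponentially stable and finitely many explicit matrices are Schur stable, the controllers converge geometrically, in both iteration number and order, on a fixed neighborhood of the origin. If it is not exponentially stable, then for Baire-generic nonlinear terms their costs are unbounded on every neighborhood. When the LQR gain already has the required structure, the design defines a unique formal series with that linear part. We prove that this series converges for all plants with the given linearization if and only if the reset system is exponentially stable. Under the same condition on the LQR gain, we give a modified mask that always converges and needs no additional links.

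## 1 INTRODUCTION

Power series are a standard tool for the optimal control of nonlinear systems. Al'brekht [2] showed that the optimal feedback can be computed one degree at a time, and Lukes [3] proved that it is analytic near the origin for analytic plants with a stabilizable linearization. Carleman linearization collects these computations into one Riccati-like equation [4]. Exponential convergence of its finite sections was recently proved for scalar plants [5]. Convergence of policy iteration for smooth plants is analyzed in [6]. In all of these results, every input has access to the whole state.

In a network, each input usually receives only some of the states. For linear plants, such a structure can be imposed by deleting the forbidden entries of the gain and accounting for them in a generalized Riccati equation [7], which also leads to a reinforcement learning (RL) algorithm [8]. Hamilton–Jacobi conditions for decentralized and output feedback control of nonlinear plants are given in [9], [10]. Kar, Bai and Chakrabortty [1] carried the masking idea to the Carleman space. They formulate an infinite-dimensional structured controller, implement a truncation of order $N$ chosen by the designer, and study local stability at that order. To our knowledge, it has not been asked whether these truncations approach anything as $N\to\infty$.

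In this paper, we answer that question. The classical theory does not apply, because masking evaluates the gradient of the value function at a projection of the state, which makes the design equation nonlocal. Successive policy updates alternate the closed-loop flow with these projections. We show that the stability of this alternation separates convergence from generic divergence, and that marginal stability falls on the side of divergence.

Our contributions are the following, under the assumptions of Section 2.

1. We prove convergence, uniformly in $N$, when a linear reset system is exponentially stable and finitely many spectral conditions hold (Theorem 4).
2. We prove that if the reset system is not exponentially stable, the costs of the truncated iterates are generically unbounded near the origin. If the LQR gain is structured, the limiting series itself generically diverges (Theorem 9). This gives a necessary and sufficient condition (Corollary 10).
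3. When the LQR gain is structured, we restore convergence for every analytic plant by changing how the missing states are filled in (Theorem 12).

Three of our tools are borrowed. The norm in Lemma 2 follows Datko's argument [11]; see [12] for Lyapunov characterizations of impulsive systems. The use of Baire's theorem with Bernstein's inequality follows Pérez-Marco [13], and goes back to Ilyashenko. That method spreads divergence from one system to generic ones, but does not decide whether divergence occurs. We decide it in Lemmas 6–8, where we also use the standard Gaussian argument for locating the support of an analytic functional [14, Sec. 9.1].

Section 2 states the problem, and Section 3 derives the recursion on degrees. Sections 4 and 5 prove convergence and divergence. Section 6 gives tests and the modified design. Section 7 solves two examples, and Section 8 concludes.

## 2 Problem Formulation

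The plant is
$$\dot x=f(x)+g(x)u,\qquad f(x)=Ax+\hat f(x),\quad g(x)=B+\hat g(x),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^p$. The maps $\hat f=O(|x|^2)$ and $\hat g=O(|x|)$ are real analytic near $0$, and we call $\nu=(\hat f,\hat g)$ the *nonlinearity*. The columns of $g,\hat g,B$ are $g_i,\hat g_i,b_i$. We write $|\cdot|$ for the Euclidean norm and its induced norm, and $[w]_k$ for the part of degree $k$ of a power series $w$.

The cost of a feedback $u$ is
$$J(u;x_0)=\int_0^\infty (x^TQx+u^Tu)\,dt,\qquad Q>0,\tag{2}$$
with $J=\infty$ if the state leaves the domain of the plant. A diagonal input weight reduces to (2) by scaling the inputs.

Input $i$ receives the coordinates in a set $S_i$. Let $E_i$ be the projection that sets the other coordinates to zero. A feedback is *structured* if $u_i=u_i\circ E_i$ for all $i$. The proofs in Sections 3–5 use only that each $E_i$ is an orthogonal projection.

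One step of structured policy iteration solves
$$DV_u\,(f+gu)+x^TQx+u^Tu=0,\qquad V_u(0)=0,\tag{3}$$
and then masks the greedy feedback:
$$(\mathcal Tu)_i=-\tfrac12\,(DV_u\,g_i)\circ E_i.\tag{4}$$

We assume throughout that the design succeeds at first order.

**Assumption 1.** There are a gain $K$, with rows $K_i$, and a matrix $P>0$ such that $H=A-BK$ is Hurwitz and
$$H^TP+PH=-W,\qquad W=Q+K^TK,\qquad K_i=b_i^TPE_i.\tag{5}$$

We fix such a pair and set $V(x)=x^TPx$. The deleted part of the gain is $L=B^TP-K$, with rows $L_i=b_i^TP(I-E_i)$. Thus $L=0$ means that $K$ is the unconstrained LQR gain. This happens, for example, when the subsystems have separate costs and interact only through nonlinear terms.

Let $u^0=-Kx$ and $u^{m+1}=\mathcal Tu^m$, regarded as formal power series. Let $u^{m,N}$ be the truncation of $u^m$ at degree $N$. We will relate the behavior of $u^{m,N}$ to the *reset system*
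$$\dot\xi=H\xi\ \text{ between jumps},\qquad \xi\mapsto E_i\xi\ \text{ at a jump}.\tag{6}$$
A trajectory starts from a state $\xi_0$ and has any finite number of jumps, with arbitrary times and indices. Jumps may be simultaneous and may occur at time $0$. We call (6) *exponentially stable* if there are $C,\lambda>0$ such that $|\xi(t)|\le Ce^{-\lambda t}|\xi_0|$ for all trajectories.

## 3 Structured Policy Iteration in Carleman Space

### 3.1 Recursion on the degree

Write $u=-Kx+v$, with $v$ structured and of order at least two, and write $V_u=V+Z$. The closed loop is $\dot x=Hx+h$. Set
$$h=\hat f+Bv+\hat g\,(v-Kx),\qquad \Theta=2(Lx)^Tv+v^Tv+2x^TP\big(\hat f+\hat g\,(v-Kx)\big).\tag{7}$$
By (5), equation (3) becomes $-DZ\,Hx=DZ\,h+\Theta$. On homogeneous polynomials of positive degree, the inverse of $Z\mapsto-DZ\,Hx$ is $\mathcal Gw(x)=\int_0^\infty w(e^{Ht}x)\,dt$. Hence
$$Z=\mathcal G[DZ\,h+\Theta].\tag{8}$$
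The updated feedback is $\mathcal Tu=-Kx+v^+$, where
$$v_i^+=-\big(\tfrac12DZ\,g_i+x^TP\hat g_i\big)\circ E_i.\tag{9}$$

For $k\ge2$, define a linear map $M_k$ on the finite-dimensional space of structured homogeneous feedbacks of degree $k$ by
$$(M_kv)_i=-\big(D\mathcal G[(Lx)^Tv]\,b_i\big)\circ E_i.\tag{10}$$
It depends only on the linear data.

**Lemma 1.** *We have $[v^+]_k=M_k[v]_k+\Gamma_k$, where $\Gamma_k$ is a polynomial in $[v]_2,\dots,[v]_{k-1}$ and finitely many Taylor coefficients of $\nu$. Moreover:*

*(a) $[u^m]_k$ is a polynomial of degree at most $k-1$ in the Taylor coefficients of $\nu$.*

*(b) If no $M_k$ has eigenvalue $1$, then $\mathcal T$ has a unique formal fixed point $u^*$ with linear part $-Kx$.*

*(c) If $L=0$, then (b) applies, and $[u^m]_k=[u^*]_k$ for $m\ge k-1$.*

*Proof.* The series $h$ has order at least two, and $\Theta$ has order at least three. Thus (8) determines $Z$ degree by degree, starting at degree three. The part $[Z]_{k+1}$ involves $v$ only through degree $k$, and $[v]_k$ enters it only as $2\mathcal G[(Lx)^T[v]_k]$. Substituting in (9) gives the recursion. This implies (b), and also (c), since $M_k=0$ when $L=0$.

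Equations (3)–(4) are preserved by the scaling
$$f\mapsto\rho^{-1}f(\rho x),\quad g\mapsto g(\rho x),\quad u\mapsto\rho^{-1}u(\rho x),\quad V_u\mapsto\rho^{-2}V_u(\rho x).\tag{11}$$
Give $[\hat f]_j$ weight $j-1$ and $[\hat g]_j$ weight $j$. By (11), the polynomial $[u^m]_k$ is homogeneous of weight $k-1$. All weights are at least one, which proves (a). ∎

We write $u^{*,N}$ for the truncation of $u^*$ at degree $N$.

### 3.2 Relation to the $N$th order design

Let $\psi_N$ list the monomials of degrees $1,\dots,N$. Under a feedback linear in $\psi_N$, the truncated Carleman model gives $\dot\psi_N$ up to $O(|x|^{N+1})$. If $P_N$ solves the truncated Lyapunov equation of [1], then $\psi_N^TP_N\psi_N$ satisfies (3) up to $O(|x|^{N+2})$. It therefore agrees with $V_u$ through degree $N+1$.

Deleting from row $i$ of the gain all monomials that contain an unavailable state is the substitution $x\mapsto E_ix$. By Lemma 1, the design of order $N$ with exact evaluation thus produces the controllers $u^{m,N}$.

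The algorithm listed in [1, Sec. 7.2] subtracts the forbidden part of the *previous* gain. We mask the current gain, as in [8], so that every iterate respects the topology. The two versions have the same fixed points, which solve the generalized Riccati-like equation of [1]. Our statements about $u^*$ apply to both versions, while those about $u^m$ concern (4).

## 4 Convergence under Stable Resets

### 4.1 A norm adapted to the resets

**Lemma 2.** *The following are equivalent.*

*(i) System (6) is exponentially stable.*

*(ii) There is $C$ such that $\int_0^\infty|\xi|^2dt\le C|\xi_0|^2$ for all its trajectories.*

*(iii) There are a norm $\|\cdot\|$ on $\mathbb C^n$ and $\lambda,\kappa>0$ such that, for all $z$, $i$ and $t\ge0$,*
$$\|e^{Ht}z\|\le e^{-\lambda t}\|z\|,\qquad \|E_iz\|^2\le\|z\|^2-\kappa|z-E_iz|^2.\tag{12}$$

*Proof.* The implications (iii)⇒(i)⇒(ii) are immediate. Assume (ii). For $z\in\mathbb C^n$, let $\|z\|_0^2$ be the supremum of $\int_0^\infty|\xi|^2dt$ over all trajectories from $z$. This defines a norm. Preceding a trajectory by a jump or by an interval of flow gives
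$$\|E_iz\|_0\le\|z\|_0,\qquad \|e^{Ht}z\|_0^2+\int_0^t|e^{Hs}z|^2ds\le\|z\|_0^2.$$
Put $\kappa=1/(4|H|)$ and $\|z\|^2=\|z\|_0^2+\kappa|z|^2$. The second inequality in (12) follows from the orthogonality of $E_i$. For almost all $t$,
$$\tfrac{d}{dt}\|e^{Ht}z\|^2\le-\tfrac12|e^{Ht}z|^2,$$
and equivalence of norms gives the first inequality. ∎

For a homogeneous polynomial $w$, let $\|w\|$ be the maximum of $|w(z)|$ over the complex ball $\|z\|\le1$. For vectors and matrices, take the largest norm of an entry.

**Lemma 3.** *If (6) is exponentially stable, there is $c$ such that $\|M_k\|\le c|L|/\sqrt k$ for all $k\ge2$.*

*Proof.* Let $w$ be homogeneous of degree $k\ge1$. By (12), $\|w\circ E_i\|\le\|w\|$ and $\|\mathcal Gw\|\le\|w\|/(\lambda k)$. For $\|z\|,\|y\|\le1$, Cauchy's estimate for $\tau\mapsto w(z+\tau y)$ on $|\tau|=1/k$ gives $|Dw(z)y|\le ek\|w\|$. Therefore
$$\|D\mathcal Gw\|\le c_1\|w\|,\tag{13}$$
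with $c_1$ independent of the degree.

Now let $v$ be structured and homogeneous of degree $k$. For $\|z\|\le1$, put $d=|z-E_iz|$. Since $L_iE_i=0$, (12) gives
$$|L_iz\,v_i(z)|=|L_i(z-E_iz)|\,|v_i(E_iz)|\le|L|\,d\,(1-\kappa d^2)^{k/2}\|v\|\le\frac{|L|\,\|v\|}{\sqrt{\kappa k}}.$$
Sum over $i$ and apply (13) in (10). ∎

### 4.2 Convergence uniformly in the truncation order

**Theorem 4.** *Suppose that (6) is exponentially stable, and let $\nu$ be any analytic nonlinearity.*

*(a) If no $M_k$ has eigenvalue $1$, the series $u^*$ converges near the origin.*

*(b) If every $M_k$ is Schur stable, there are $C,\delta>0$ and $\theta\in(0,1)$ such that*
$$|u^{m,N}(x)-u^*(x)|\le C\,(\theta^m+2^{-N})\,|x|^2\tag{14}$$
*for all $m\ge0$, $N\ge1$ and $|x|\le\delta$. All the $u^{m,N}$ exponentially stabilize one neighborhood of the origin, on which $J(u^{m,N};x_0)\le C|x_0|^2$.*

By Lemma 3, the hypotheses on $M_k$ need checking only for $k\le c^2|L|^2$.

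*Proof.* Consider the Banach algebra of real power series with norm $\|w\|=\sum_k\|[w]_k\|$. Composition with $E_i$ is bounded on it. By (13), so is $D\mathcal G$ on series without constant term. With $Y=DZ$, equation (8) gives
$$Y=D\mathcal G[Yh+\Theta].$$
If $(v,\nu)$ has small norm, then so does $h$, and a Neumann series solves this equation with $Y$ analytic in $(v,\nu)$. This solution equals the formal one, because $Y\mapsto D\mathcal G[Yh]$ raises the order of a series.

Hence (9) defines an analytic map $v^+=\mathcal S(v,\nu)$ near $(0,0)$, with
$$\mathcal S(0,0)=0,\qquad D_v\mathcal S(0,0)=M:=\textstyle\bigoplus_{k\ge2}M_k.$$
By the scaling (11), we may make $\|\nu\|$ as small as we wish.

In case (a), each $I-M_k$ is invertible and $\|M_k\|\to0$. So $I-M$ has a bounded inverse. The implicit function theorem gives a fixed point $v^*$ of finite norm, and $u^*=-Kx+v^*$ by Lemma 1(b).

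In case (b), all but finitely many $M_k$ have norm at most $1/2$, and the others are Schur stable. Since $\|M^m\|=\sup_k\|M_k^m\|$, the spectral radius of $M$ is less than one. Thus $M$ is a strict contraction in an equivalent norm. For small $\nu$, the map $\mathcal S(\cdot,\nu)$ is then a contraction of a small ball about $0$ into itself. Its iterates from $v^0=0$ satisfy $\|v^m-v^*\|\le C\theta^m$.

For $\|x\|\le1/2$, the terms of $v^m$ of degree greater than $N$ contribute at most $2^{1-N}\|v^m\|\,\|x\|^2$ to each component. Undoing the scaling proves (14).

Finally, (14) shows that every closed loop has the form $\dot x=Hx+O(|x|^2)$, uniformly in $m$ and $N$. Hence $\dot V\le-\frac12x^TWx$ on a fixed sublevel set of $V$. This gives the stability and cost bounds. ∎

## 5 Generic Divergence

We now suppose that (6) is not exponentially stable, which forces $n\ge2$. The argument has three parts.

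1. For a suitable nonlinear closed loop, resets can carry arbitrarily small states arbitrarily far.
2. The linearized policy iteration transmits information along such a path without cancellation.
3. A common radius of convergence would make this impossible.

### 5.1 An auxiliary closed loop

Define
$$F(x)=(1+2V(x))\,Hx+(x^TWx)\,x.\tag{15}$$
Then $DF(0)=H$, and (5) gives $DV\,F=-x^TWx$. So the flow $\Phi_t$ of $F$ is globally exponentially stable. For smooth $w$ with $w(0)=0$, put $\mathcal G_Fw=\int_0^\infty w\circ\Phi_t\,dt$. We give $C^\infty(\mathbb R^n)$ the topology of locally uniform convergence of all derivatives.

**Lemma 5.** *The operator $\mathcal G_F$ is continuous in this topology and preserves real analyticity on $\mathbb R^n$. The Taylor series of $\mathcal G_Fw$ at $0$ is the unique formal solution of $DU\,F=-w$, $U(0)=0$.*

*Proof.* Since $H$ is Hurwitz, the maps $\Phi_t$ extend holomorphically to a fixed complex ball about $0$, on which they decay exponentially. Each real compact set enters this ball in finite time. Cauchy's estimates then show that all derivatives of $\Phi_t$ decay exponentially on compact sets, which gives continuity.

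For analytic $w$, the integral converges uniformly on a complex neighborhood of each real point. Differentiating along the flow gives the equation. Its formal solution is unique because $U\mapsto DU\,Hx$ is invertible in each positive degree. ∎

A *chain* of length $m\ge0$ starts at a point $x_0\in\operatorname{ran}E_{i_0}$ and continues by
$$y_s=\Phi_{t_s}(x_{s-1}),\qquad x_s=E_{i_s}y_s,\qquad t_s\ge0,\quad s=1,\dots,m.$$

**Lemma 6.** *If (6) is not exponentially stable, then for all $\delta,c>0$ there is a chain with $|x_0|\le\delta$ and $V(x_m)>c$.*

*Proof.* Suppose there is none. Let $\gamma(x)=x^TWx/(1+2V(x))$, which is bounded. Take a trajectory $\xi$ of (6) with $|\xi_0|=\delta$ and with $\xi_0$ in the range of some $E_i$. Solve
$$\dot\sigma=\gamma(\sigma\xi)\,\sigma,\qquad\sigma(0)=1,$$
and put $x=\sigma\xi$. Between jumps,
$$\dot x=Hx+\gamma(x)x=\frac{F(x)}{1+2V(x)}.$$
Thus $x$ follows forward orbits of $F$, and its states after the jumps form a chain. It follows that $V(x(t))\le c$ for all $t$.

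Consequently $\gamma(x)\ge c_0|x|^2$ along $x$, where $c_0=\lambda_{\min}(W)/(1+2c)$. Hence
$$\tfrac{d}{dt}\sigma^{-2}=-2\gamma(x)\sigma^{-2}\le-2c_0|\xi|^2,\qquad\text{so}\qquad\int_0^\infty|\xi|^2dt\le\frac1{2c_0}.$$
An arbitrary trajectory of (6) follows the stable flow $e^{Ht}$ until its first jump puts it in the range of some $E_i$. By homogeneity, condition (ii) of Lemma 2 holds. This is a contradiction. ∎

### 5.2 Propagation along a chain

Let $\Sigma$ be a real skew-symmetric matrix, and put $\beta_i(x)=b_i+\Sigma Px$. For smooth $\ell,w:\mathbb R^n\to\mathbb R^p$ with $\ell(0)=0$, define
$$(\mathcal N_\ell w)_i=-\big(D\mathcal G_F[\ell^Tw]\,\beta_i\big)\circ E_i.\tag{16}$$
This is linear in each of $\ell$ and $w$. Section 5.3 identifies it as a derivative of $\mathcal T$.

Given $a:\mathbb R^n\to\mathbb R^p$ and $\varphi:\mathbb R^n\to\mathbb R$, we set
$$d_i(x)=x^T(I-E_i)x,\qquad \ell_i=a_id_iV,\qquad \phi_i=-(\varphi V)\circ E_i.\tag{17}$$

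**Lemma 7.** *Suppose that (6) is not exponentially stable, and let $0<\delta\le1$. There are $m\ge1$, a point $x_0$ with $|x_0|\le\delta$, a skew-symmetric $\Sigma$ with $|\Sigma|\le1$, a smooth $a$, and a smooth $\varphi$ with compact support in $\{|x|>3\}$, such that $(\mathcal N_\ell^m\phi)(x_0)\ne0$.*

*Proof.* *Step 1: a shortest chain.* By Lemma 6, choose a chain of least length with $|x_0|\le\delta$ and $V(x_m)>9|P|$. Then $m\ge1$, $|x_m|>3$, and all points of the chain are nonzero. Minimality has two consequences.

- If $s\ge r+2$, then $y_s$ is not on the forward orbit of $x_r$. Otherwise the steps between them could be omitted.
- We have $y_s\notin\operatorname{ran}E_{i_s}$. For $s<m$, the equality $x_s=y_s$ would put $y_{s+1}$ on the forward orbit of $x_{s-1}$. For $s=m$, we have $V(y_m)\le V(x_{m-1})\le9|P|<V(x_m)$.

Let $U_s$ be the open ball of radius $\eta$ about $y_s$. Orbits tend to $0$ and depend continuously on the initial point, uniformly in $t\ge0$. We can therefore choose $\eta$ so small that $U_s$ misses $\operatorname{ran}E_{i_s}$ and, for $s\ge r+2$, no forward orbit starting within $\eta$ of $x_r$ meets $U_s$.

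*Step 2: choice of $\Sigma$.* We need $\beta_{i_s}(x_s)\notin\mathbb RF(x_s)$ for $0\le s<m$. As $\Sigma$ varies, $\Sigma Px_s$ fills the nonzero subspace $(Px_s)^\perp$. This subspace is not contained in $\mathbb RF(x_s)$, because $x_s^TPF(x_s)<0$. Each $s$ thus excludes at most a proper affine subspace of skew-symmetric matrices. Choose $\Sigma$ in the unit ball outside their union.

*Step 3: a nonzero product.* Choose $\varphi$ with compact support in $\{|x|>3\}$ and $\varphi(x_m)\ne0$. Put $w^m=\phi$. For $s=m,\dots,1$, we construct a smooth $\ell^s$ whose only nonzero component has index $i_s$ and compact support in $U_s$, such that
$$w^{s-1}:=\mathcal N_{\ell^s}w^s\quad\text{satisfies}\quad w^{s-1}_{i_{s-1}}(x_{s-1})\ne0.$$

Assume $w^s_{i_s}(x_s)\ne0$, which holds for $s=m$. Since $w^s$ is structured, $w^s_{i_s}$ is nonzero near $y_s$.

Each orbit of $F$ crosses the level set $\{V=V(y_s)\}$ at most once, and does so transversally. Let $\Pi(x)$ be the crossing point. It is smooth on the invariant open set where it exists, and $\Pi(x_{s-1})=y_s$. The kernel of $D\Pi(x_{s-1})$ is $\mathbb RF(x_{s-1})$, so Step 2 gives
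$$\zeta:=D\Pi(x_{s-1})\,\beta_{i_{s-1}}(x_{s-1})\ne0.$$

The function $\chi=\zeta^T(\Pi-y_s)$ is constant along orbits and vanishes at $x_{s-1}$. Take a smooth $\omega\ge0$ with $\omega(y_s)>0$ and sufficiently small support, and set $\ell^s_{i_s}=\omega\chi/w^s_{i_s}$. Near $x_{s-1}$ we have $\mathcal G_F[\omega\chi]=\chi\,\mathcal G_F\omega$. Therefore
$$w^{s-1}_{i_{s-1}}(x_{s-1})=-|\zeta|^2\,(\mathcal G_F\omega)(x_{s-1})\ne0.$$
Writing $\mathcal N_s=\mathcal N_{\ell^s}$, we conclude that $(\mathcal N_1\cdots\mathcal N_m\phi)_{i_0}(x_0)\ne0$.

*Step 4: absence of cancellation.* Let $\ell=\sum_sc_s\ell^s$. It has the form (17), since $d_{i_s}V>0$ on $U_s$. The number $(\mathcal N_\ell^m\phi)_{i_0}(x_0)$ is a polynomial in the $c_s$. Its coefficient of $c_1\cdots c_m$ is a sum over all orderings of $\mathcal N_1,\dots,\mathcal N_m$.

If $s\ge r+2$, Step 1 shows that $\mathcal G_F[(\ell^s)^Tw]$ vanishes within distance $\eta$ of $x_r$, for every $w$. For $r=0$, this gives $(\mathcal N_sw)_{i_0}(x_0)=0$. For $r\ge1$, the set $E_{i_r}U_r$ lies within $\eta$ of $x_r$. So $(\mathcal N_sw)_{i_r}$ vanishes on $U_r$, and $\mathcal N_r\mathcal N_s=0$.

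Any ordering other than $1,\dots,m$ either starts with some $s\ge2$ or contains consecutive entries $r,s$ with $s\ge r+2$. To see this, look at its first misplaced entry. Hence only the product from Step 3 survives. The polynomial is nonzero, and we choose the $c_s$ where it does not vanish. ∎

### 5.3 Growth of the coefficients

Let $\mathcal X$ be the real Banach space of nonlinearities that extend to bounded holomorphic maps on the unit ball of $\mathbb C^n$. Its norm is the supremum $\|\cdot\|_\infty$ over that ball. A property is *generic* if it holds outside a meager subset of $\mathcal X$. The linear data remain fixed.

For a polynomial $w$, let $\langle w\rangle$ be the maximum of $|w|$ on the real unit ball. We use Bernstein's inequality: a polynomial $q$ in one variable, of degree at most $d$, satisfies
$$|q(z)|\le(1+2|z|)^d\max_{[-1,1]}|q|,\qquad z\in\mathbb C.\tag{18}$$

**Lemma 8.** *Suppose that (6) is not exponentially stable. For generic $\nu$, we have $\sup_{m,k}\langle[u^m]_k\rangle^{1/k}=\infty$. If $L=0$, then generically also $\sup_k\langle[u^*]_k\rangle^{1/k}=\infty$.*

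*Proof.* *Step 1: a uniform bound.* For each integer $C$, the set of $\nu$ such that $\langle[u^m]_k\rangle\le C^k$ for all $m,k$ is closed. If the first claim fails, one of these sets contains a ball. Apply Lemma 1(a) and (18) on lines through its center. It follows that on every bounded subset of $\mathcal X$ there is a bound
$$\langle[u^m]_k\rangle\le C_1^k\qquad\text{for all }m,k,$$
with $C_1\ge1$. If $L=0$ and the second claim fails, the same argument gives this bound for $u^*$. We derive a contradiction from either bound.

*Step 2: test plants.* Let $a,\varphi$ be entire and real on $\mathbb R^n$. For real $\tau,\varepsilon$, set
$$g_i(x)=\beta_i(x)+\big(\tau a_i(x)d_i(x)+\varepsilon\varphi(E_ix)\big)x,\qquad f(x)=F(x)+g(x)Kx.\tag{19}$$
These plants have linearization $(A,B)$ and depend affinely on $(\tau,\varepsilon)$. Under $u=-Kx$, the closed loop is $F$ and the solution of (3) is $V$. Since $x^TP\Sigma Px=0$ and $d_i\circ E_i=0$,
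$$\mathcal T(-Kx)=-Kx+\varepsilon\phi.$$
In particular, all iterates equal $-Kx$ when $\varepsilon=0$.

At $\varepsilon=0$, differentiate (3) at $u=-Kx$ in a direction $w$. The variation $U$ of the value function satisfies
$$DU\,F+2(Lx+\tau\ell)^Tw=0.$$
By Lemma 5, the derivative of $\mathcal T$ acts on Taylor series as $\mathcal N_{Lx}+\tau\mathcal N_\ell$. The chain rule, applied in each degree, gives
$$\partial_\varepsilon u^{m+1}\big|_{\varepsilon=0}=\sum_{j=0}^m(\mathcal N_{Lx}+\tau\mathcal N_\ell)^j\phi.$$
Thus $[\mathcal N_\ell^m\phi]_k$ is the coefficient of $\varepsilon\tau^m$ in $[u^{m+1}]_k$. If $L=0$, it is also that coefficient in every later iterate, and hence in $[u^*]_k$.

*Step 3: an estimate on a fixed ball.* When $|\Sigma|$, $\|a\|_\infty$, $\|\varphi\|_\infty$, $|\tau|$ and $|\varepsilon|$ are at most one, the plants (19) lie in a bounded subset of $\mathcal X$. Take $C_1$ for this subset. Applying (18) in $\tau$ and in $\varepsilon$, followed by Cauchy's estimate on the unit bidisc, gives
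$$\langle[\mathcal N_\ell^m\phi]_k\rangle\le(9C_1)^k.$$

Put $\delta=1/(18C_1)$. By Lemma 5, $\mathcal N_\ell^m\phi$ is real analytic on $\mathbb R^n$, and it vanishes at $0$. By the identity theorem on lines through $0$, it equals the sum of its homogeneous parts for $|x|\le\delta$. Summing, and using homogeneity in $a$ and $\varphi$, we get
$$|(\mathcal N_\ell^m\phi)(x)|\le\|a\|_\infty^m\,\|\varphi\|_\infty,\qquad |x|\le\delta.\tag{20}$$
This holds for all real entire $a,\varphi$, all $|\Sigma|\le1$ and all $m\ge1$, with the same $\delta$.

*Step 4: localization.* Let $a$ be a polynomial, and let $\varphi$ be smooth with compact support in $\{|x|>3\}$. The functions
$$\varphi_\eta(z)=(\pi\eta)^{-n/2}\int_{\mathbb R^n}e^{-(z-y)^T(z-y)/\eta}\varphi(y)\,dy$$
are entire and tend to $\varphi$ in $C^\infty(\mathbb R^n)$ as $\eta\to0$. For complex $|z|\le1$ and real $|y|\ge3$,
$$\operatorname{Re}\,(z-y)^T(z-y)=|\operatorname{Re}z-y|^2-|\operatorname{Im}z|^2\ge3.$$
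So $\|\varphi_\eta\|_\infty\to0$. By (20) and Lemma 5, $\mathcal N_\ell^m\phi$ vanishes for $|x|\le\delta$. Polynomials are dense in $C^\infty(\mathbb R^n)$, so the same holds for every smooth $a$. This contradicts Lemma 7. ∎

### 5.4 Consequences for the closed loop

**Theorem 9.** *Suppose that (6) is not exponentially stable. For generic $\nu\in\mathcal X$ and every $\delta\in(0,1/2)$,*
$$\sup_{m,N}\ \sup_{|x_0|\le\delta}J(u^{m,N};x_0)=\infty.$$
*If $L=0$, then for generic $\nu$ the series $u^*$ converges on no neighborhood of the origin, and for every such $\delta$,*
$$\sup_N\ \sup_{|x_0|\le\delta}J(u^{*,N};x_0)=\infty.$$

*Proof.* Take $\nu$ as in Lemma 8, which gives the divergence of $u^*$. Let $\mu_{m,N}$ be the maximum of $|u^{m,N}|$ on $|x|\le\delta$. We have
$$\delta^N\langle[u^m]_N\rangle\le\mu_{m,N}+\mu_{m,N-1}.$$
Hence $\mu_{m,N}/C^N$ is unbounded for every $C\ge1$.

Fix $u=u^{m,N}$ with $\mu=\mu_{m,N}\ge2$, and let $x_0$ attain the maximum. By (18), $|u|\le7^N\mu$ on $|x|\le3\delta$. Markov's inequality on segments of length $2\delta$ gives $|Du|\le N^27^N\mu/\delta$ on $|x|\le2\delta$. Therefore $|u|\ge\mu/2\ge1$ on the ball of radius $\eta=\delta/(2N^27^N)$ about $x_0$.

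On this ball, $|\dot x|\le C_2|u|$, where $C_2$ bounds $|f|+|g|$ on the unit ball. If the trajectory from $x_0$ stays in the ball, its cost is infinite. Otherwise, integrating up to the exit time gives
$$J(u;x_0)\ge\frac{\mu}{2C_2}\int|\dot x|\,dt\ge\frac{\mu\,\delta}{4C_2N^27^N}.$$
These lower bounds are unbounded. The proof for $u^{*,N}$ is the same. ∎

The large cost is incurred inside $|x|\le2\delta$, so it does not come from leaving the domain of the plant.

**Corollary 10.** *Under Assumption 1, the following are equivalent.*

*(i) For every analytic nonlinearity, the iteration converges at each order $N$, and the costs $J(u^{m,N};\cdot)$ are bounded on some neighborhood of $0$, uniformly in $m$ and $N$.*

*(ii) System (6) is exponentially stable, and every $M_k$, $k\ge2$, is Schur stable.*

*If $L=0$, then $u^*$ converges near $0$ for every analytic nonlinearity if and only if (6) is exponentially stable.*

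*Proof.* By Theorems 4 and 9, it remains to show that (i) fails if some $M_k$ is not Schur stable. Choose a structured homogeneous $\phi$ of degree $k$ with $M_k^m\phi\not\to0$. Set
$$\hat g_i=-P^{-1}(D\phi_i)^T/k,\qquad\hat f=\hat gKx.$$
By Euler's identity and (7)–(9), $\mathcal T(-Kx)=-Kx+\phi$. The nonzero coefficients of $\nu$ all have weight $k-1$, so $[u^m]_j=0$ for $2\le j<k$. Lemma 1 then gives $[u^{m+1}]_k=M_k[u^m]_k+\phi$. The increments of this sequence are $M_k^m\phi$, so the iteration does not converge at order $k$. ∎

## 6 Tests and a Modified Design

### 6.1 Checking the reset condition

**Proposition 11.** *(a) If some $X>0$ commutes with every $E_i$ and satisfies $H^TX+XH<0$, then (6) is exponentially stable.*

*(b) If (6) is exponentially stable, the principal submatrix of $H$ on each nonempty $S_i$ is Hurwitz.*

*Proof.* In (a), $\xi^TX\xi$ decays exponentially along the flow and does not increase at jumps. In (b), $|(E_ie^{Ht/m}E_i)^m|\le Ce^{-\lambda t}$ for all $m$. These products tend to $E_ie^{tE_iHE_i}$ as $m\to\infty$. ∎

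A diagonal Lyapunov function for $H$ thus ensures the reset condition, whatever the sets $S_i$. In contrast, suppose an input receives only positions, whose derivatives are velocity states that it does not receive. The submatrix in (b) is then zero, and the condition fails.

### 6.2 Filling in the missing states

Setting the missing states to zero can increase $V$. We can instead give them the values that minimize $V$. If $C_i$ selects the coordinates in $S_i$, the resulting projection is
$$\hat E_i=P^{-1}C_i^T(C_iP^{-1}C_i^T)^{-1}C_i,$$
with $\hat E_i=0$ if $S_i$ is empty. It is computed from $P$, which the first-order design already provides.

**Theorem 12.** *Suppose that $L=0$, and replace $E_i$ by $\hat E_i$ in (4). Then input $i$ still depends only on the coordinates in $S_i$, and the conclusions of Theorem 4(b) hold for the modified iteration and every analytic nonlinearity.*

*Proof.* The vector $\hat E_ix$ is a function of $C_ix$, which gives the first claim. The row $K_i=b_i^TP$ factors through $C_i$, and $C_i\hat E_i=C_i$. So $K_i=b_i^TP\hat E_i$, and Assumption 1 still holds with $L=0$. In the coordinates $P^{1/2}x$, the $\hat E_i$ are orthogonal projections and $H+H^T<0$. The reset system is therefore exponentially stable. All $M_k$ vanish, and Theorem 4 applies. ∎

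## 7 Results

Consider the plant
$$\dot x_1=x_1-2x_2,\qquad \dot x_2=2x_1-3x_2,\qquad \dot x_3=-x_3+q(x_1)+r(x_1)u,$$
with $Q=I$ and one input that receives only $x_1$. In both cases below, Assumption 1 holds with
$$K=0,\qquad P=\begin{bmatrix}7/2&-2&0\\-2&3/2&0\\0&0&1/2\end{bmatrix}.$$
All eigenvalues of $H$ equal $-1$. However, $H_{11}=1$, so the reset condition fails.

From the state $(y,0,0)$ we have $x_1(t)=\alpha(t)y$, where $\alpha(t)=(1+2t)e^{-t}$. At that state,
$$\partial_{x_3}V_u=2\int_0^\infty e^{-t}x_3(t)\,dt=\int_0^\infty e^{-t}(q+ru)(\alpha(t)y)\,dt.$$
The update (4) is $-r(y)/2$ times this integral. Its action on coefficients is determined by the moments
$$\mu_k=\int_0^\infty e^{-t}\alpha(t)^k\,dt=\sum_{j=0}^k\frac{2^j\,k!}{(k-j)!\,(k+1)^{j+1}}.$$
They satisfy $\mu_k^{1/k}\to\Lambda:=\max\alpha=2e^{-1/2}>1$.

### 7.1 Case 1: Learning terminates, but the cost diverges

Take $q(y)=y^2$ and $r(y)=y$, so that $B=0$ and $L=0$. The coefficients of $u^*=\sum c_ky^k$ satisfy $c_2=0$, $c_3=-\mu_2/2$ and $c_{k+2}=-\mu_{k+1}c_k/2$. Hence
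$$u^*(y)=\sum_{j\ge1}\big(-\tfrac12\big)^j\mu_2\mu_4\cdots\mu_{2j}\;y^{2j+1}.$$
For odd $N$, $|c_N|=\Lambda^{N^2/4+o(N^2)}$, a growth rate familiar from $q$-difference equations.

Fix any initial state with $(x_1,x_2)\ne(0,0)$. Independently of $u$, the signal $x_1(t)$ sweeps an interval $I$ at bounded speed. By the extremal property of Legendre polynomials, for odd $N$,
$$J(u^{*,N};x_0)\ge c\int_I(u^{*,N})^2\,dy\ge C^{-N}c_N^2=\Lambda^{N^2/2+o(N^2)}.$$
An even order gives the same controller as the preceding odd order. Thus the cost tends to infinity from every such state, however small. This happens although learning terminates at each order and the feedback $u=0$ has finite cost.

The modified design uses $\hat Ex=(x_1,\frac43x_1,0)$. It replaces $\alpha(t)$ by $(1-\frac23t)e^{-t}$, whose modulus is at most $e^{-t/3}$. The new moments are bounded by $3/(k+3)$, and the same formula now defines an entire function.

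### 7.2 Case 2: Learning fails from order eight

Take $q(y)=e^y-1-y$ and $r(y)=1$, so that $L=[\,0\ \ 0\ \ \tfrac12\,]$. The update of the coefficient of $y^k$, $k\ge2$, is
$$c_k^+=-\frac{\mu_k}{2}\Big(c_k+\frac1{k!}\Big).$$
From $c_k=0$, it converges exactly when $\mu_k<2$. The sequence $\mu_k$ is log-convex with $\mu_0=\mu_1=1$, so it is nondecreasing. The finite sum above gives $\mu_7=1.992\ldots$ and $\mu_8=2.301\ldots$. The iteration (4) therefore converges for every $N\le7$ and diverges for every $N\ge8$.

## 8 Conclusions and Future Work

For exact masked policy iteration, started from a stabilizing first-order solution, we determined when the structured Carleman design converges with locally bounded costs for all analytic plants with a given linearization. The criterion is exponential stability of a linear reset system, together with finitely many spectral conditions. When the LQR gain is structured, the reset condition alone separates convergence of the controller series from generic divergence, and a change of projection removes the obstruction.

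For $L\ne0$, our divergence theorem concerns the iterates. It does not decide whether the fixed point is analytic when the reset condition fails. Our generic perturbations also vary the input matrix, so plants with constant $g$ remain to be classified. A further problem is to include the errors of data-driven policy evaluation.

## References

[1] J. Kar, H. Bai, A. Chakrabortty. Reinforcement learning-based control of nonlinear systems using Carleman approximation: Structured and unstructured designs. arXiv:2302.10864, 2023.

[2] E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.* 25, 1254–1266, 1961.

[3] D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control* 7, 75–100, 1969.

[4] A. Amini, Q. Sun, N. Motee. Approximate optimal control design for a class of nonlinear systems by lifting Hamilton–Jacobi–Bellman equation. *American Control Conference*, 2020.

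[5] P. J. Elias, Q. Sun, N. Motee. From Hamilton–Jacobi–Bellman to Riccati via Carleman: The scalar case. arXiv:2610.04873, 2026.

[6] T. Ehring, B. Azmi, B. Haasdonk. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.

[7] J. C. Geromel. Structural constrained controllers for linear discrete dynamic systems. *IFAC Proc. Volumes* 17(2), 435–440, 1984.

[8] S. Mukherjee, T. L. Vu. Reinforcement learning of structured control for linear systems with unknown state matrix. arXiv:2011.01128, 2020.

[9] G.-H. Yang, J. Wang, C. B. Soh, J. Lam. Decentralized $H_\infty$-controller design for nonlinear systems. *IEEE Trans. Automat. Control* 44, 578–583, 1999.

[10] A. Astolfi, P. Colaneri. A Hamilton–Jacobi setup for the static output feedback stabilization of nonlinear systems. *IEEE Trans. Automat. Control* 47, 2038–2041, 2002.

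[11] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32, 610–616, 1970.

[12] C. Briat, F. Ferrante, C. Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.

[13] R. Pérez-Marco. Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* 157, 557–574, 2003.

[14] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.
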